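\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Ex}{\mathsf E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Est}{\mathrm{Est}}

\title{The Minimax Price of Approximate Inference in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit algorithms built on Bayesian models usually see only an approximation of the posterior. Known guarantees under a non-vanishing inference error concern particular decision rules in multi-armed or linear models. We determine, up to logarithmic factors, the best frequentist regret that any algorithm can obtain from an approximate posterior, for general reward models and every divergence $D$ that obeys data processing. Suppose that each arm set has rank $K$, the prior puts mass $e^{-H}$ near the truth, and the inference error is at most $\epsilon$. The minimax regret is then $\tilde\Theta(\min\{T,\sqrt{KTH_\epsilon}\})$, where $H_\epsilon$ is the largest $n$ for which two censored exponential laws of rates $H$ and $n$ are within divergence $\epsilon$. In particular, any non-vacuous bound on a single $f$-divergence preserves the rate of exact inference. Measured in nats, the error enters $H_\epsilon$ additively for $\alpha$-divergences with $\alpha>1$, multiplicatively for forward KL, and exponentially for $\alpha<1$, which includes the reverse KL of variational inference. One algorithm attains all these bounds.
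\end{abstract}

\section{Introduction}

A posterior distribution lets a bandit algorithm use prior knowledge, such as sparsity or a model learned from related tasks. For such priors the posterior is rarely available, and decisions are made from the output of an approximate inference method \cite{riquelme}. This raises two questions. How accurate must that output be, and in which sense should its accuracy be measured?

One line of work studies specific inference methods whose error can be made small \cite{mazumdar,xu,clavier}. Another assumes only a bound on the divergence between the posterior $\Pi_t$ and its approximation $Q_t$. Phan et al.\ \cite{phan} show that Thompson sampling can have linear regret under a small constant $\alpha$-divergence error. They restore $o(T)$ regret by forced exploration when $\alpha\le0$. Huang et al.\ \cite{huang23} recover the optimal multi-armed rate when two $\alpha$-divergences are bounded, one with $\alpha>1$ and one with $\alpha<0$. Huang, Lam and Zhang \cite{hlz}, whose paper is our starting point, carry this condition to linear bandits. They prove $\tilde O(d^{3/2}\sqrt T)$ regret for Thompson sampling (LinTS) and $\tilde O(d\sqrt T)$ for a quantile rule (LinBUCB), using an inflated posterior. They also show that both rules can fail under a single divergence bound, and they leave non-linear rewards open.

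These failures belong to particular decision rules. They do not tell us whether the information needed for low regret is missing from $Q_t$. We therefore study the minimax problem over all algorithms that reach the prior only through the inference method. We make three contributions.

1) We give an algorithm with regret $O(\sqrt{KTH_\epsilon\log T})$ for general reward models, adaptively chosen arm sets, and every divergence obeying data processing. The reference distribution can be the ordinary, uninflated posterior. One bounded $f$-divergence always suffices, even total variation error $0.99$.

2) We prove a lower bound of order $\min\{T,\sqrt{KTH_\epsilon/\log K}\}$ for every such divergence and every algorithm. For $K=2$ it holds even if the learner may run the inference method on fabricated data.

3) We compute $H_\epsilon$ for all $\alpha$-divergences and find a transition at $\alpha=1$. With any fixed inflation of the likelihood variance, polynomially many samples from $Q_t$ suffice when $\alpha\ne1$. At $\alpha=1$ the number of samples must be exponential in $\epsilon$.

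Two other works are close in spirit. Foster et al.\ \cite{oeoe} find minimax rates for online estimation when the model class is known and outcomes are seen only through an offline point estimator. Our learner sees the outcomes, and it is the prior that is hidden. Ohn \cite{ohn} bounds the predictive regret of approximate posteriors by their Wasserstein tracking error, under a stability condition on the loss. Our results use no geometry on the parameter space.

\section{Methodology}\label{sec:meth}

\textbf{Notations.} We write $P(\psi)=\int\psi\,dP$. A \emph{test} is a measurable function with values in $[0,1]$. Spaces are standard Borel and selections are taken to be measurable. The letters $C,c$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. A subscript shows any further dependence.

The learner knows a family of reward functions $\{f_\theta:\theta\in\Theta\}$ and a horizon $T\ge2$. In round $t$ it receives an arm set $\X_t$, which may depend on the past. It selects $x_t\in\X_t$ and observes $r_t=f_{\theta^*}(x_t)+\xi_t$, where $\theta^*$ is fixed and unknown. Its regret is
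\[
R(T)=\sum_{t=1}^T\Big(\max_{x\in\X_t}f_{\theta^*}(x)-f_{\theta^*}(x_t)\Big).
\]
Let $\F_t$ contain everything generated before $r_t$, including $x_t$, and let $\F_{T+1}$ contain the whole run.

\begin{assumption}\label{as:model}
For all $\theta$ and $x$, $|f_\theta(x)|\le1$. The noise satisfies $\E[\xi_t|\F_t]=0$ and $\E[e^{s\xi_t}|\F_t]\le e^{s^2/2}$ for all $s\in\mathbb R$. Each $\X_t$ comes with a map $\phi_t:\X_t\to\mathbb R^K$ with compact image, such that every $f_\theta$ is a linear function of $\phi_t$ on $\X_t$.
\end{assumption}

We call $K$ the rank. Linear bandits in $\mathbb R^d$ have $K=d$. If there are at most $K$ arms per round, the rank condition holds for every family $f_\theta$, however non-linear.

Given a prior $\Pi_1$ and a constant $\sigma\in[1,2]$, the posterior is
\begin{equation}\label{eq:post}
\Pi_t(d\theta)\propto\exp\Big(-\sum_{s<t}\ell_s(\theta)\Big)\Pi_1(d\theta),\qquad \ell_s(\theta)=\frac{(r_s-f_\theta(x_s))^2}{2\sigma^2}.
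\end{equation}
The choice $\sigma=1$ gives the ordinary posterior for standard Gaussian noise. We measure the quality of the prior by the usual prior mass condition \cite{ggv}.

\begin{assumption}\label{as:prior}
For some $H\ge1$, $\;\Pi_1\{\theta:\sup_x|f_\theta(x)-f_{\theta^*}(x)|\le T^{-1/2}\}\ge e^{-H}$.
\end{assumption}

Before choosing $x_t$, the learner receives a distribution $Q_t$ that approximates $\Pi_t$. It has no other access to the prior. Subject to the error bound in Section \ref{sec:div}, $Q_t$ may be chosen adversarially from the history, the prior and $\theta^*$.

\subsection{Refreshed Posterior Mixing}\label{sec:rpm}

LinTS and LinBUCB act on the latest approximation, so the same error can mislead them in every round. Our algorithm, Refreshed Posterior Mixing (RPM), keeps all past approximations and lets later data reweight them. Starting from $P_1=Q_1$, it sets
\begin{equation}\label{eq:update}
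\bar P_t(d\theta)\propto e^{-\ell_t(\theta)}P_t(d\theta),\qquad P_{t+1}=\Big(1-\frac1T\Big)\bar P_t+\frac1TQ_{t+1}.
\end{equation}
This is the fixed-share update \cite{hw}, with $Q_{t+1}$ entering as a new expert in the manner of \cite{hs}. The estimate and its cumulative error are
\[
\hat f_t=\int f_\theta\,P_t(d\theta),\qquad \Est(T)=\E\sum_{t=1}^T\big(\hat f_t(x_t)-f_{\theta^*}(x_t)\big)^2.
\]
Arms are drawn by inverse gap weighting \cite{abe,fr}, in the optimal design form of \cite{dec}. The following fact is known from those works. We include its short proof.

\begin{proposition}\label{prop:igw}
Given $\gamma>0$ and a function $\hat f$ linear in $\phi_t$, there is a distribution $p$ on $\X_t$ such that every $f$ linear in $\phi_t$ satisfies
\[
\max_{x\in\X_t}f(x)-p(f)\le \frac{3K}{\gamma}+\gamma\,p\big((f-\hat f)^2\big).
\]
\end{proposition}

RPM draws $x_t$ from this distribution with $\hat f=\hat f_t$. Pseudocode is in Appendix \ref{sec:code}.

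\subsection{Refreshed Posterior Mixing with Samples}\label{sec:rpms}

Many inference methods return only samples. In that case we replace $Q_t$ in \eqref{eq:update} and in the initialization by the empirical law $\hat Q_t$ of $m$ independent draws. The draws are private: arm sets, rewards and later approximations depend on them only through the arms played.

Before applying Proposition \ref{prop:igw}, we round $\hat f_t$ to a fixed $T^{-1/2}$-net, in supremum norm, of the linear functions of $\phi_t$ bounded by one. By the volume bound, such a net has at most $(3T)^K$ points. With $K$ arms, rounding each coordinate suffices.

\section{Regret Analysis}

Section \ref{sec:div} defines the quantity that governs the regret. Sections \ref{sec:upper} and \ref{sec:samples} give upper bounds, and Section \ref{sec:neg} gives lower bounds.

\subsection{Divergences and the Effective Complexity}\label{sec:div}

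\begin{definition}
A \emph{divergence} assigns a value $D(P,Q)\in[0,\infty]$ to each pair of laws on a common space, with $D(P,P)=0$. It must obey data processing: applying the same Markov kernel to $P$ and $Q$ cannot increase it.
\end{definition}

This includes all $f$-divergences, the R\'enyi divergences, and maxima of any collection of them. We use the convention of \cite{phan,hlz},
\[
D_\alpha(P,Q)=\frac{\int p^\alpha q^{1-\alpha}-1}{\alpha(\alpha-1)},\qquad D_1(P,Q)=\KL(P\|Q),\qquad D_0(P,Q)=\KL(Q\|P).
\]

\begin{assumption}\label{as:err}
Almost surely, $D(\Pi_t,Q_t)\le\epsilon$ for all $t\le T$.
\end{assumption}

\begin{definition}
Let $\Ex_a$ be the law of $\min\{Z,1\}$, where $Z$ is exponential with rate $a$. The \emph{effective complexity} is
\[
H_\epsilon=\sup\{n\ge H:\ D(\Ex_H,\Ex_n)\le\epsilon\}\in[H,\infty].
\]
\end{definition}

\begin{proposition}\label{prop:values}
1) If $D$ is an $f$-divergence and $\epsilon<\sup_{P,Q}D(P,Q)$, then $H_\epsilon\le C_{D,\epsilon}H$.

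2) Let $M=1+\alpha(\alpha-1)\epsilon$. Up to factors depending only on $\alpha$, $H_\epsilon$ is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Divergence & $H_\epsilon$\\
\midrule
$D_\alpha$, $\alpha>1$ & $H+\log M$\\
$D_1=\KL(\Pi_t\|Q_t)$ & $H(1+\epsilon)$\\
$D_\alpha$, $\alpha<1$, $\alpha\ne0$, $M>0$ & $HM^{-1/\alpha}$\\
$D_0=\KL(Q_t\|\Pi_t)$ & $He^{\epsilon}$\\
Total variation, $\epsilon<1$ & $\frac{H}{1-\epsilon}\log\frac{e}{1-\epsilon}$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

The table is easier to read in nats. For $\alpha\ge1$, let $\bar\epsilon$ be the equivalent bound on the R\'enyi divergence of order $\alpha$ of $\Pi_t$ from $Q_t$. For $\alpha<1$, let it be the equivalent bound on the R\'enyi divergence of order $1-\alpha$ of $Q_t$ from $\Pi_t$. Then
\begin{equation}\label{eq:tri}
H_\epsilon\asymp_\alpha\begin{cases}H+\bar\epsilon,&\alpha>1,\\ H(1+\bar\epsilon),&\alpha=1,\\ He^{\bar\epsilon},&\alpha<1.\end{cases}
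\end{equation}

\subsection{Finite-Time Regret Bound of RPM}\label{sec:upper}

\begin{theorem}[Regret of RPM]\label{thm:upper}
Let $D$ be any divergence with $H_\epsilon<\infty$, and let $\sigma\in[1,2]$. Under Assumptions \ref{as:model}, \ref{as:prior} and \ref{as:err}, the update \eqref{eq:update} satisfies
\[
\Est(T)\le CH_\epsilon\log T
\]
for every rule of choosing arms. With $\gamma=\sqrt{KT/(H_\epsilon\log T)}$, RPM satisfies
\[
\E R(T)\le C\sqrt{KTH_\epsilon\log T}.
\]
\end{theorem}

By Proposition \ref{prop:values}, every non-vacuous bound on one $f$-divergence gives regret $\tilde O(\sqrt{KTH})$. No second divergence is needed, and the supports of $\Pi_t$ and $Q_t$ may differ. The update \eqref{eq:update} does not depend on $D$, $\epsilon$ or $H$. If $D$ and $\epsilon$ are unknown, tuning $\gamma$ with $H$ in place of $H_\epsilon$ costs a factor $\sqrt{H_\epsilon/H}$.

\subsection{Finite-Time Regret Bound of RPM with Samples}\label{sec:samples}

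\begin{theorem}[Regret of RPM with samples]\label{thm:samples}
Let $\sigma\in(1,2]$, and let Assumptions \ref{as:model} and \ref{as:prior} hold. Suppose that $u\in(0,1)$ and $g>0$ are such that, almost surely, for every $t$ and every test $\psi$,
\[
Q_t(\psi)\le u\quad\Longrightarrow\quad\Pi_t(\psi)\le e^{-g}.
\]
Set $G=(1+H/g)\log(T/u)$, $\gamma=\sqrt{KT/G}$ and $m=\lceil32KT\log(3T)/u\rceil$. Then RPM with samples satisfies $\E R(T)\le C_\sigma\sqrt{KTG}$.
\end{theorem}

\begin{corollary}\label{cor:samples}
Suppose in addition that Assumption \ref{as:err} holds with $D=D_\alpha$, and that $H_\epsilon\le T$. One can choose $u$ and $g$ so that
\[
G\le C_\alpha\cdot\begin{cases}H_\epsilon+\log T,&\alpha>1,\\ H_\epsilon+H\log T,&\alpha=1,\\ H_\epsilon\log T,&\alpha<1.\end{cases}
\]
For fixed $\alpha\ne1$, $m$ is polynomial in $K$, $T$ and $\epsilon$. For $\alpha=1$, $m=O(e^{2\epsilon}KT\log T)$.
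\end{corollary}

\textbf{Outline of Proof Techniques.} We cut time into epochs, in each of which the mixture $P_t$ loses about $\log T$ nats against the truth. Suppose there are $n$ epochs. The mixture contains every past approximation, so each of them loses mass at least at rate one per epoch. The exact posterior loses only about $H$ nats in total, so from a typical starting epoch it loses mass at rate $H/n$. Survival time therefore separates $\Pi_t$ from $Q_t$ at least as well as it separates $\Ex_H$ from $\Ex_n$, up to constants in the rates. Blackwell's theorem then gives $n\le CH_\epsilon$. For the lower bound we build a prior that follows the true parameter up to a geometric time and is uniform afterwards. It attains these same survival rates against an approximation that knows nothing about future arms. Full proofs are in Appendix \ref{sec:proof}.

\subsection{Negative Results}\label{sec:neg}

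The next bound applies to learners that have unlimited computation and see each $Q_t$ in full.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $D$ be any divergence, $\epsilon\ge0$, $\sigma\in[1,2]$, $T\ge K\ge2$ and $H\ge\max\{1,\log K\}$. There is a linear reward model, with a fixed sequence of sets of at most $K$ arms and standard Gaussian noise, for which the following holds.

1) For every learner there are a prior, a parameter $\theta^*$ and approximations $Q_t$ satisfying Assumptions \ref{as:model}, \ref{as:prior} and \ref{as:err}, such that
\[
\E R(T)\ge c\min\Big\{T,\sqrt{KTH_\epsilon/\log K}\Big\}.
\]

2) For $K=2$, the bound also holds against learners that may make any number of queries of the following kind. The learner submits a positive function $W(\theta)$ of the mean rewards of the arms offered so far. It receives a law $Q$ with $D(\Pi,Q)\le\epsilon$, where $\Pi\propto W\Pi_1$.
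\end{theorem}

Since $R(T)\le2T$, Theorems \ref{thm:upper} and \ref{thm:lower} determine the worst-case minimax regret over models of rank $K$ within a factor $O(\sqrt{\log K\log T})$. This factor does not depend on $D$ or $\epsilon$. Part 2) shows that tempering the likelihood, perturbing rewards or fabricating observations cannot lower the price.

The exponential sample size at $\alpha=1$ is also necessary. A similar threshold is known for importance sampling \cite{cd}.

\begin{theorem}\label{thm:fewsamples}
For every $\epsilon>0$ and $T$, there is a model with $K=2$ in which every learner that sees at most $e^\epsilon/4$ draws in total from the $Q_t$ has $\E R(T)\ge T/2$ on some instance with $H=1$ and $\KL(\Pi_t\|Q_t)\le\epsilon$.
\end{theorem}

\section{Examples}\label{sec:ex}

\textbf{Linear rewards.} For arms in the unit ball of $\mathbb R^d$ and the uniform prior on that ball, $K=d$ and $H=d\log(2\sqrt T)$. RPM thus has the $\tilde O(d\sqrt T)$ rate that \cite{hlz} obtains for LinBUCB, here in expectation, under one bounded divergence and with no inflation. A better prior improves the rate. For example, a sparsity prior gives $H=O(s\log(dT))$ for $s$-sparse parameters, and regret $\tilde O(\sqrt{sdT})$.

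\textbf{Non-linear rewards.} With $K$ arms per round and the uniform prior on an arbitrary finite class, one may take $H=1+\log|\Theta|$. Suppose that the inference error is of order $H$ nats, as when each parameter contributes a constant. By \eqref{eq:tri}, a guarantee with $\alpha>1$ gives regret $\tilde O(\sqrt{KTH})$ and a forward KL guarantee gives $\tilde O(H\sqrt{KT})$. A reverse KL guarantee allows linear regret, in the worst case over models and priors, until $T$ is exponential in $H$.

\textbf{General observations.} The estimation bound extends to arbitrary likelihoods, such as those of trajectories in reinforcement learning. Write $\mathsf h^2(p,q)=1-\int\sqrt{pq}$.

\begin{proposition}\label{prop:general}
Suppose that playing $x$ yields an observation $o$ with density $p_{\theta^*}(\cdot|x)$, where all densities $p_\theta(\cdot|x)$ are positive. Use $\ell_t(\theta)=-\log p_\theta(o_t|x_t)$ in \eqref{eq:post} and \eqref{eq:update}. Suppose that Assumption \ref{as:err} holds and that, for some $H\ge1$,
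\[
\Pi_1\big\{\theta:\sup_x\KL(p_{\theta^*}(\cdot|x)\|p_\theta(\cdot|x))\le1/T\big\}\ge e^{-H}.
\]
Then, for every rule of choosing arms,
\[
\E\sum_{t=1}^T\mathsf h^2\Big(p_{\theta^*}(\cdot|x_t),\int p_\theta(\cdot|x_t)P_t(d\theta)\Big)\le CH_\epsilon\log T.
\]
\end{proposition}

This is the estimation error used in the estimation-to-decisions reduction of \cite{dec}.

\section{Conclusions}

Up to logarithmic factors, the worst-case value of an inference guarantee is determined by what it says about a pair of censored exponential laws. Every non-vacuous $f$-divergence bound preserves the regret rate, but guarantees with $\alpha>1$ are exponentially more useful than the reverse KL guarantee of variational inference. Three questions remain open. The first is to close the logarithmic gap. The second is whether polynomially many samples suffice at $\sigma=1$. The third is how the price changes for a computationally limited learner that can also evaluate the prior density, which our lower bound does not cover.

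\appendix
\section{Proof}\label{sec:proof}

\subsection{Proofs of Results in Section \ref{sec:rpm}}

\begin{proof}[Proof of Proposition \ref{prop:igw}]
Let $\hat x$ maximize $\hat f$. Put $\Delta(x)=\hat f(\hat x)-\hat f(x)$ and $w(x)=K/(K+\gamma\Delta(x))\le1$. Apply the Kiefer--Wolfowitz theorem \cite{kw} to the compact set $\{\sqrt{w(x)}\phi_t(x)\}\subset\mathbb R^K$. It gives a finitely supported law $q$ such that $w(x)h(x)^2\le Kq(wh^2)$ for all $x$ and all $h$ linear in $\phi_t$. Let $p$ put mass $q(x)w(x)$ on each $x$ and the remaining mass on $\hat x$. Then $p(\Delta)\le K/\gamma$.

Let $h=f-\hat f$ and let $x^*$ maximize $f$. We have
\[
h(x^*)\le\sqrt{(K+\gamma\Delta(x^*))\,p(h^2)}\le \frac K\gamma+\Delta(x^*)+\frac\gamma4p(h^2),\qquad -p(h)\le\frac1{2\gamma}+\frac\gamma2p(h^2).
\]
Insert these bounds in $f(x^*)-p(f)=h(x^*)-\Delta(x^*)+p(\Delta)-p(h)$.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:div}}

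The power function of a pair of laws is $\rho_{P,Q}(u)=\sup\{P(\psi):\psi\text{ a test},\ Q(\psi)\le u\}$. It is concave and nondecreasing on $[0,1]$, with $\rho_{P,Q}(1)=1$. Blackwell's theorem \cite{blackwell} states that if $\rho_{P,Q}\ge\rho_{P',Q'}$ on $[0,1]$, then some Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$.

\begin{lemma}\label{lem:compare}
1) If $\rho_{P,Q}\ge\rho_{P',Q'}$, then $D(P',Q')\le D(P,Q)$.

2) For $0<a\le b$, $\;\rho_{\Ex_a,\Ex_b}(u)=\min\{u^{a/b},e^{b-a}u\}$.

3) For $s\ge1$, $\;D(\Ex_{a/s},\Ex_{b/s})\le D(\Ex_a,\Ex_b)$.
\end{lemma}

\begin{proof}
Part 1) follows from Blackwell's theorem and data processing. For Part 2), $d\Ex_a/d\Ex_b$ is nondecreasing, so upper tails are optimal tests by the Neyman--Pearson lemma. The tail $[z,1]$ has probabilities $e^{-az}$ and $e^{-bz}$, and randomizing on the atom at $1$ gives the linear piece. For Part 3), apply the map $z\mapsto\min\{sz,1\}$.
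\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:values}]
Write $r=n/H\ge1$ and $\beta=1/r$. Note that $r\le n$.

1) By Lemma \ref{lem:compare}, $H_\epsilon/H\le\sup\{r:D(\Ex_1,\Ex_r)\le\epsilon\}$. As $r\to\infty$, the probability of $[0,r^{-1/2}]$ tends to $0$ under $\Ex_1$ and to $1$ under $\Ex_r$. By data processing and lower semicontinuity, $\liminf_rD(\Ex_1,\Ex_r)$ is at least the divergence between two distinct point masses. That value equals $\sup D$, because a kernel can map two point masses to any pair. Hence the admissible $r$ are bounded.

2) Direct integration gives $\KL(\Ex_a\|\Ex_b)=(1-e^{-a})(b/a-1-\log(b/a))$. For $\alpha=1$ the constraint reads $(1-e^{-H})(r-1-\log r)\le\epsilon$, so the largest $r$ is of order $1+\epsilon$. For $\alpha=0$ the divergence is $(1-e^{-n})(\log r-1+1/r)$. This lies between $\log r-2$ and $\log r$, so the largest $r$ is of order $e^\epsilon$.

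For other $\alpha$, put $v=1-\alpha+\alpha\beta$. Then
\[
A:=1+\alpha(\alpha-1)D_\alpha(\Ex_H,\Ex_n)=\beta^\alpha\int_0^ne^{-vy}\,dy+e^{-vn}.
\]
If $\alpha>1$, the constraint is $A\le M$. The last term gives $A\ge e^{(\alpha-1)n-\alpha H}$, and $d\Ex_H/d\Ex_n\le e^{n-H}$ gives $A\le e^{(\alpha-1)(n-H)}$. Therefore
\[
H+\frac{\log M}{\alpha-1}\le H_\epsilon\le\frac{\alpha H+\log M}{\alpha-1}.
\]
If $\alpha<1$, then $v$ lies between $1$ and $1-\alpha$, so the integral is $\asymp_\alpha1$. Also $e^{-vn}\le C_\alpha\beta^\alpha$, since $1/n\le\beta\le1$. Thus $A\asymp_\alpha r^{-\alpha}$. The constraint is $A\le M$ for $\alpha<0$ and $A\ge M$ for $0<\alpha<1$. In both cases the largest $r$ is of order $M^{-1/\alpha}$.

Finally, one minus the total variation distance equals $\min_u\{1-\rho_{\Ex_H,\Ex_n}(u)+u\}$. Taking $u=\beta\ge e^{-n}$ bounds this above by $\beta\log(e/\beta)$. For the lower bound, $1-u^\beta+u$ is at least $\sqrt\beta$ when $u\ge\sqrt\beta$, and at least $\max\{\beta,1-\beta^{\beta/2}\}$ otherwise. So the minimum is of order $\beta\log(e/\beta)$. Solving for $r$ gives the last row.
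\end{proof}

\subsection{Proofs of Results in Section \ref{sec:upper}}

Let $\delta_t(\theta)=f_\theta(x_t)-f_{\theta^*}(x_t)$ and $\lambda_t(\theta)=\ell_t(\theta)-\ell_t(\theta^*)=(\delta_t^2-2\xi_t\delta_t)/(2\sigma^2)$. Sub-Gaussianity gives
\begin{equation}\label{eq:super}
\E[e^{-k\lambda_t(\theta)}|\F_t]\le1\qquad\text{for }0\le k\le\sigma^2.
\end{equation}
For $1\le s\le t\le T+1$, define
\[
L_{s,t}(\theta)=\exp\Big(-\sum_{s\le i<t}\lambda_i(\theta)\Big),\qquad\Phi_t=-\log\Pi_1(L_{1,t}).
\]
Then $L_{s,t}(\theta)$ is a supermartingale in $t$, and $\Pi_s(L_{s,t})=e^{-(\Phi_t-\Phi_s)}$.

\begin{lemma}\label{lem:potential}
For every stopping time $\tau\le T+1$, $\Phi_\tau$ is integrable and $0\le\E\Phi_\tau\le H+1$.
\end{lemma}

\begin{proof}
We have $\Phi_\tau\ge1-e^{-\Phi_\tau}$ and $\E e^{-\Phi_\tau}\le1$. Let $\nu$ be the prior conditioned on the set in Assumption \ref{as:prior}. Jensen's inequality gives $\Phi_\tau\le H+\sum_{i<\tau}\nu(\lambda_i)$, and $\E[\nu(\lambda_i)|\F_i]\le1/T$.
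\end{proof}

Let $M_t=-\log P_t(e^{-\lambda_t})$ be the loss of the mixture against the truth. Fix $B\ge\log(eT)$ and put $\tilde M_t=\min\{M_t,2B\}$. Set $\tau_0=1$, and let $\tau_{j+1}$ be the first $t\le T+1$ with $\sum_{\tau_j\le i<t}\tilde M_i\ge2B$. If such a $t$ exists, the epoch $[\tau_j,\tau_{j+1})$ is \emph{complete}. Otherwise set $\tau_{j+1}=T+1$. The $\tau_j$ are stopping times and are used only in the analysis. Let $N\le T$ be the number of complete epochs, and let $\bar n=\E N+1$.

\begin{lemma}\label{lem:epochs}
For any sequence of laws $Q_t$ supplied to \eqref{eq:update}, the following hold.

1) If $k\ge1$ and $N\ge j+k$, then $Q_{\tau_j}(L_{\tau_j,\tau_{j+k}})\le eTe^{-2kB}\le e^{-kB}$.

2) $\Est(T)\le CB\bar n$.
\end{lemma}

\begin{proof}
1) As measures, $P_s\ge Q_s/T$, $\bar P_i=e^{M_i-\lambda_i}P_i$ and $P_{i+1}\ge(1-1/T)\bar P_i$. Iterating and taking total masses gives, for $s<t$,
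\[
1\ge\frac1T\Big(1-\frac1T\Big)^{T-1}\exp\Big(\sum_{s\le i<t}M_i\Big)Q_s(L_{s,t}).
\]
Now use $(1-1/T)^{T-1}\ge1/e$, and note that $k$ complete epochs contribute at least $2kB$ to the sum.

2) Let $\bar\delta=P_t(\delta_t)=\hat f_t(x_t)-f_{\theta^*}(x_t)$ and $s=\bar\delta/(2\sigma^2)\in[-1,1]$. The function $\delta_t$ ranges in an interval of length two. Sub-Gaussianity and then Hoeffding's lemma give
\[
\E[e^{-M_t-s\xi_t}|\F_t]\le e^{s^2/2}P_t(e^{-s\delta_t/\sigma^2})\le e^{s^2-s\bar\delta/\sigma^2}=e^{-s^2}.
\]
Since $e^{-\tilde M_t}\le e^{-M_t}+e^{-2B}$ and $y\ge1-e^{-y}$,
\[
\E[\tilde M_t|\F_t]=\E[\tilde M_t+s\xi_t|\F_t]\ge1-e^{-s^2}-e^{1/2-2B}\ge\frac{\bar\delta^2}{8\sigma^4}-\frac1T.
\]
Each epoch contributes at most $4B$ to $\sum_t\tilde M_t$. Hence $\Est(T)\le8\sigma^4(4B\bar n+1)$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:count}
Under the assumptions of Theorem \ref{thm:upper}, $\bar n\le512H_\epsilon$.
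\end{lemma}

\begin{proof}
We may assume $\bar n>512H$. Let $k_*$ be the largest power of two not exceeding $\bar n/8$. Then $\bar n/16<k_*\le T$ and $k_*>32H$.

\emph{Step 1: We construct tests that separate $\Pi_{\tau_j}$ from $Q_{\tau_j}$.} Work on the event $\{N\ge j\}\in\F_{\tau_j}$. Let $\E_j$ denote expectation under a regular conditional law given $\F_{\tau_j}$. For $k\ge1$, write $I=\mathbf 1\{N\ge j+k\}$ and $X=\Phi_{\tau_{j+k}}-\Phi_{\tau_j}$, and define
\[
p_{j,k}=\E_jI,\qquad d_{j,k}=\E_jX+1-p_{j,k},\qquad\psi_{j,k}(\theta)=\E_j[L_{\tau_j,\tau_{j+k}}(\theta)I].
\]
By optional stopping, $\psi_{j,k}$ is a test and $\E_je^{-X}\le1$. In particular $\E_jX\ge0$ and $d_{j,k}\ge0$. We claim that if $p_{j,k}\ge1/2$, which forces $\tau_j\le T$, then
\begin{equation}\label{eq:tests}
Q_{\tau_j}(\psi_{j,k})\le e^{-kB},\qquad\Pi_{\tau_j}(\psi_{j,k})\ge e^{-8d_{j,k}}.
\end{equation}
The first inequality follows from Lemma \ref{lem:epochs} and Fubini's theorem. For the second, write $\Pi_{\tau_j}(\psi_{j,k})=\E_j[e^{-X}I]=e^{-g}$ with $0\le g<\infty$. By Jensen's inequality,
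\[
(g+1)p_{j,k}-\E_jX\le\log\E_je^{(g+1)I-X}\le\log\big(1+(e^{g+1}-1)e^{-g}\big)\le1+g/e.
\]
Thus $g(p_{j,k}-1/e)\le d_{j,k}$, and $1/2-1/e>1/8$ proves the claim.

\emph{Step 2: We find a starting epoch that is good at every scale.} Telescoping in each residue class modulo $k$ and using Lemma \ref{lem:potential}, we get $\sum_{j\ge0}\E[\Phi_{\tau_{j+k}}-\Phi_{\tau_j}]\le k(H+1)$. Also,
\[
\sum_{j\ge0}\E[\mathbf 1\{N\ge j\}(1-p_{j,k})]=\sum_{j\ge0}\PP(j\le N<j+k)\le k.
\]
Draw a pair $(j,\omega)$ from the probability measure $\mathbf 1\{0\le j\le N(\omega)\}\PP(d\omega)/\bar n$. Under this measure $d_{j,k}$ has mean at most $3kH/\bar n$, and $1-p_{j,k_*}$ has mean at most $1/8$. Since $\log_2k_*\le1.5B$, the score
\[
S=d_{j,1}+\frac1B\sum_{k\in\{2,4,\dots,k_*\}}\frac{d_{j,k}}k
\]
has mean at most $7.5H/\bar n\le H/k_*$. By Markov's inequality, with probability at least $1/4$ both $S\le2H/k_*$ and $p_{j,k_*}\ge1/2$ hold. Fix such a pair at which Assumption \ref{as:err} also holds. Let $\rho$ be the power function of $(\Pi_{\tau_j},Q_{\tau_j})$, and put $h=16H/k_*$. Because $p_{j,k}$ is nonincreasing in $k$, \eqref{eq:tests} gives
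\[
\rho(e^{-B})\ge e^{-h},\qquad\rho(e^{-kB})\ge e^{-hkB}\quad\text{for }k=2,4,\dots,k_*.
\]

\emph{Step 3: We compare with the censored exponential pair.} Put $\beta=2h<1$. For $u\in[e^{-kB},e^{-kB/2}]$ with $k$ as above, monotonicity gives $\rho(u)\ge e^{-hkB}\ge u^\beta$. For $u\in[e^{-B},1]$, concavity gives
\[
\rho(u)\ge1-\frac{1-e^{-h}}{1-e^{-B}}(1-u)\ge1-\beta(1-u)\ge u^\beta.
\]
Hence $\rho(u)\ge u^\beta$ on $[e^{-k_*},1]$. For $u<e^{-k_*}$, concavity gives $\rho(u)\ge ue^{k_*-\beta k_*}$. Since $\beta k_*=32H$, Lemma \ref{lem:compare} yields
\[
D(\Ex_H,\Ex_{k_*/32})\le D(\Ex_{32H},\Ex_{k_*})\le D(\Pi_{\tau_j},Q_{\tau_j})\le\epsilon.
\]
Therefore $k_*\le32H_\epsilon$, and $\bar n\le16k_*\le512H_\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $B=\log(eT)$. Lemmas \ref{lem:epochs} and \ref{lem:count} bound $\Est(T)$. The estimate $\hat f_t$ is linear in $\phi_t$, so Proposition \ref{prop:igw} gives $\E R(T)\le3KT/\gamma+\gamma\Est(T)$. Substitute the value of $\gamma$.
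\end{proof}

\subsection{Proofs of Results in Section \ref{sec:samples}}

\begin{proof}[Proof of Theorem \ref{thm:samples}]
Define epochs as above with $B=\log(eT/u)$, for the update run on the laws $\hat Q_t$. We use the tests
\[
\chi_{s,t}=1/\cosh(\log L_{s,t})\le\min\{1,2L_{s,t}\}.
\]

\emph{Step 1: The samples represent $Q_s$ on these tests.} Let $\mathcal G$ be the event that, for all $s<t$, $Q_s(\chi_{s,t})>u$ implies $\hat Q_s(\chi_{s,t})>u/2$. The tests depend on the samples through the arms played. We handle this by a union bound over computation paths, as in \cite{paths}.

Generate the draws from independent uniform seeds, and label each net by $\{1,\dots,(3T)^K\}$, with repetitions if needed. For each fixed sequence of $T$ labels, consider the run in which the learner uses those net points regardless of its samples. In this run the arms, rewards and laws $Q_s$ are independent of the seeds. Given them, the draws from $Q_s$ are i.i.d., so by the Chernoff bound the implication fails for a given $(s,t)$ with probability at most $e^{-mu/8}$. When all runs share the same randomness, the actual run coincides with one of them. Therefore
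\[
\PP(\mathcal G^c)\le T^2(3T)^{KT}e^{-mu/8}\le1/T.
\]

\emph{Step 2: Each complete epoch removes posterior mass.} Put $g_j=-\log\Pi_{\tau_j}(\chi_{\tau_j,\tau_{j+1}})\ge0$. For a complete epoch, Lemma \ref{lem:epochs} gives $\hat Q_{\tau_j}(\chi_{\tau_j,\tau_{j+1}})\le2eTe^{-2B}\le u/2$. On $\mathcal G$, the hypothesis then implies $g_j\ge g$. Hence $\E N\le1+g^{-1}\sum_j\E g_j$.

\emph{Step 3: The total mass removed is bounded.} Choose $a\in(0,1]$ with $a+\sqrt a\le\sigma^2-1$. The function $y\mapsto\log\cosh\sqrt y$ is concave and vanishes at zero, so $(\cosh y)^a\le\cosh(\sqrt a\,y)$. Drop the indices $\tau_j,\tau_{j+1}$. By H\"older's inequality,
\[
\Pi(L)^{1+a}\le\Pi(\chi)^a\,\Pi(L^{1+a}\chi^{-a})\le\Pi(\chi)^aY,\qquad Y=\tfrac12\Pi\big(L^{1+a+\sqrt a}+L^{1+a-\sqrt a}\big).
\]
Both exponents lie in $[0,\sigma^2]$, so $\E Y\le1$ by \eqref{eq:super} and optional stopping. Taking logarithms and expectations gives $a\E g_j\le(1+a)\E[\Phi_{\tau_{j+1}}-\Phi_{\tau_j}]$. By Lemma \ref{lem:potential}, $\sum_j\E g_j\le4H/a$.

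It follows that $\bar n\le2+4H/(ag)$, and Lemma \ref{lem:epochs} gives $\Est(T)\le C_\sigma G$. After rounding, the cumulative squared error is at most $2\Est(T)+2$. Proposition \ref{prop:igw} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:samples}]
Let $p=\Pi_t(\psi)$ and $q=Q_t(\psi)\le u$. By data processing, the Bernoulli laws with means $p$ and $q$ have divergence at most $\epsilon$. We use $p\le e^{-(1-p)}$ in the last three cases.
\begin{itemize}
\item For $\alpha>1$, $p^\alpha\le Mu^{\alpha-1}$. Take $u=T^{-1}M^{-2/(\alpha-1)}$ and $g=\frac{\alpha-1}{2\alpha}\log\frac1u$. Note that $\log(T/u)\le2\log(1/u)$.
\item For $\alpha=1$, $p\log(1/u)\le\epsilon+\log2$. Take $u=e^{-2(1+\epsilon)}$ and $g=\log2$.
\item For $0<\alpha<1$, $M\le u^{1-\alpha}+(1-p)^\alpha$. Here $M>0$ because $H_\epsilon$ is finite. Take $u=(M/2)^{1/(1-\alpha)}$ and $g=(M/2)^{1/\alpha}$.
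\item For $\alpha=0$, $(1-u)\log\frac1{1-p}\le\epsilon+\log2$. Take $u=1/(2+\epsilon)$ and $g=e^{-2-\epsilon}$.
\item For $\alpha<0$, $(1-p)^\alpha(1-u)^{1-\alpha}\le M$. Take $u=1/2$ and $g=(2^{1-\alpha}M)^{1/\alpha}$.
\end{itemize}
In the last three cases, $H_\epsilon\le T$ implies $\log(1/u)\le C_\alpha\log T$. The claims now follow from Proposition \ref{prop:values}.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:neg}}

For $\beta\in(0,1]$, write $P\preceq_\beta Q$ if $P(\psi)\le Q(\psi)^\beta$ for every test $\psi$. This relation is preserved by Markov kernels and by decreasing $\beta$. Moreover, $P\preceq_\beta P'\preceq_{\beta'}Q$ implies $P\preceq_{\beta\beta'}Q$.

\begin{lemma}\label{lem:split}
1) If $dP/dQ$ takes values in $[y,y/\beta]$ for some $y>0$, then $P\preceq_\beta Q$.

2) If $P\preceq_\beta Q$ and $0\le q\le p\le q^\beta\le1$, then for every law $\nu$,
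\[
pP+(1-p)\nu\ \preceq_\beta\ qQ+(1-q)\nu.
\]
\end{lemma}

\begin{proof}
1) Let $v=Q(\psi)$. Comparing the odds of $\psi$ against $1-\psi$ gives $P(\psi)\le v/(v+\beta(1-v))$. The denominator equals $(1-\beta)v+\beta\ge v^{1-\beta}$.

2) Let $v=Q(\psi)$ and $w=\nu(\psi)$. It suffices to show $pv^\beta+(1-p)w\le(qv+(1-q)w)^\beta$. The left side is linear in $p$, so we check the two endpoints. For $p=q$, use $w\le w^\beta$ and concavity. For $p=q^\beta$, use concavity twice:
\[
(qv+(1-q)w)^\beta-(qv)^\beta\ge(q+(1-q)w)^\beta-q^\beta\ge w(1-q^\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $n\ge H$ with $D(\Ex_H,\Ex_n)\le\epsilon$. We prove the bound with $n$ in place of $H_\epsilon$. This suffices, since we may take $n\ge\frac12\min\{H_\epsilon,T\}$. The block structure and the change of measure are standard \cite{auer,agarwal}. The work lies in constructing the prior and its approximations.

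\emph{Step 1: The instance.} Set
\[
\beta=\frac Hn,\quad b=\min\{1,256\beta\},\quad p=K^{-b},\quad J=\min\Big\{\Big\lfloor\frac H{b\log K}\Big\rfloor,\Big\lfloor\frac TK\Big\rfloor\Big\}\ge1.
\]
Let $T_0=\lfloor T/J\rfloor\ge K$, $c_0=1/72$ and $\Delta=c_0\sqrt{K/T_0}$. There are $J$ blocks of $T_0$ rounds. Block $j$ offers the arms $(j,a)$ for $a\in[K]$. We take $\Theta=[K]^J$ and $f_\theta(j,a)=\Delta\mathbf 1\{\theta_j=a\}$. This is a linear model in $\mathbb R^{JK}$ whose arms are basis vectors. Any remaining rounds offer only the zero arm, with exact inference.

Let $z\in\Theta$ be the true parameter. The prior $\mu^z$ generates coordinates in order. As long as all earlier coordinates agree with $z$, the next one agrees with probability $p$ and is otherwise uniform on the other $K-1$ values. After the first disagreement, coordinates are independent and uniform on $[K]$. Then $\mu^z(z)=p^J\ge e^{-H}$, so Assumption \ref{as:prior} holds.

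For $1\le j\le J+1$, let $\mu^{z,j}$ generate $\theta_{<j}$ as $\mu^z$ does and the remaining coordinates independently and uniformly. This law depends on $z$ only through $z_{<j}$. Write $\mu[W]$ for the law proportional to $W\mu$, and let $Q_t^j$ be the posterior at time $t$ under the prior $\mu^{z,j}$. If $b=1$, all these priors are uniform and $Q_t^j=\Pi_t$. We may therefore assume $b=256\beta<1$ whenever we check the inference error.

\emph{Step 2: Two properties of the priors.} First, for every positive $W$,
\begin{equation}\label{eq:suff}
\mu^z[W]\preceq_\beta\mu^{z,j}[W]\quad\Longrightarrow\quad D(\mu^z[W],\mu^{z,j}[W])\le\epsilon.
\end{equation}
Indeed, $d\mu^z/d\mu^{z,j}$ lies in $[1-p,K^J]$, and $1-p\ge1-2^{-b}\ge b/2$. After tilting by $W$, the density ratio is thus at most $(2/b)e^{H/b}\le e^{3n/256}\le e^{n-H}$. Together with the hypothesis, this bounds the power function by $\min\{u^\beta,e^{n-H}u\}$. Lemma \ref{lem:compare} gives \eqref{eq:suff}.

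Second,
\begin{equation}\label{eq:past}
\mu^z[W]\preceq_b\mu^{z,j}[W]\qquad\text{if $W$ depends only on $\theta_{<j}$.}
\end{equation}
To see this, consider the law of $\theta_{\ge j}$ under $\mu^z$ given $\theta_{<j}=z_{<j}$. It is $\preceq_b$ the uniform law, by backward induction on $j$ using Lemma \ref{lem:split} Part 2) with $q=1/K$ and $p=q^b$. The two laws in \eqref{eq:past} give the same mass to $\{\theta_{<j}=z_{<j}\}$ and agree outside it. The same lemma with equal weights proves \eqref{eq:past}.

\emph{Step 3: The approximations.} Let $t$ lie in block $j$, which starts at time $s$. Define
\[
W_t(a)=\exp\Big(\sum_{s\le i<t:\ x_i=(j,a)}\frac{2\Delta r_i-\Delta^2}{2\sigma^2}\Big),\qquad\kappa_t(a)=\frac{W_t(a)}{\frac1{K-1}\sum_{a'\ne a}W_t(a')}.
\]
The inference method returns
\[
Q_t=\begin{cases}Q_t^j&\text{if }\kappa_t(z_j)\in[1/16,16],\\ Q_t^{j+1}&\text{otherwise.}\end{cases}
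\]
By \eqref{eq:suff}, it suffices to show $\Pi_t\preceq_\beta Q_t$. In the second case this follows from \eqref{eq:past}, since the likelihood so far depends only on $\theta_{\le j}$.

In the first case, let $\bar W(\theta)$ equal $W_t(z_j)$ if $\theta_j=z_j$, and otherwise the average of $W_t(a)$ over $a\ne z_j$. Its two values differ by a factor of at most $16$. Lemma \ref{lem:split} Part 1) and \eqref{eq:past} give
\[
\Pi_s[\bar W]\preceq_{1/16}\Pi_s\preceq_bQ_s^j\preceq_{1/16}Q_s^j[\bar W],
\]
so $\Pi_s[\bar W]\preceq_\beta Q_s^j[\bar W]$. Under both laws, given $\theta_j\ne z_j$ and the other coordinates, $\theta_j$ is uniform on $[K]\setminus\{z_j\}$. Consider the kernel that, whenever $\theta_j\ne z_j$, redraws $\theta_j$ from this set with probabilities proportional to $W_t$. It maps $\Pi_s[\bar W]$ to $\Pi_t$ and $Q_s^j[\bar W]$ to $Q_t^j$. Hence $\Pi_t\preceq_\beta Q_t^j$, and Assumption \ref{as:err} holds for every history.

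\emph{Step 4: The regret.} Draw $z$ uniformly. Everything the learner sees before block $j$ depends on $z$ only through $z_{<j}$. Condition on that history and on $z_{<j}$, so that $z_j$ is uniform.

Let $\PP_a$ be the law of block $j$ when $z_j=a$ and the learner is always given $Q_t^j$. Let $\PP_0$ be the same law with all mean rewards in the block set to zero. Let $N_a$ count the pulls of $(j,a)$, and define
\[
A_a=\{N_a\le T_0/2\ \text{ and }\ \kappa_t(a)\in[1/16,16]\text{ throughout the block}\}.
\]
The actual process with $z_j=a$ agrees with $\PP_a$ until $\kappa_t(a)$ leaves this interval. So it gives $A_a$ probability $\PP_a(A_a)$. On $A_a$, the regret in the block is at least $\Delta T_0/2$.

We bound the failure probability under $\PP_0$, averaged over $a$. Let $U_a=\max_t|\log W_t(a)|$ and $V_a=U_a+\frac1{K-1}\sum_{a'\ne a}U_{a'}$.
\begin{itemize}
\item At most one arm has $N_a>T_0/2$. This contributes at most $1/K\le1/2$.
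\item Doob's inequality gives $\E_0U_a\le2\Delta\sqrt{\E_0N_a}+\Delta^2\E_0N_a/2$. The average of this over $a$ is at most $3c_0$. So $\{V_a>\log2\}$ contributes at most $6c_0/\log2\le1/8$.
\item The denominator of $\kappa_t(a)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it reaches $8$ with probability at most $1/8$.
\end{itemize}
Outside the last two events, $\kappa_t(a)\ge e^{-U_a}/8\ge1/16$, and the inequality of arithmetic and geometric means gives $\kappa_t(a)\le e^{V_a}\le2$. Thus the average of $\PP_0(A_a)$ is at least $1/4$.

Next, $\KL(\PP_0\|\PP_a)=\Delta^2\E_0N_a/2$. By Pinsker's inequality, the average total variation distance between $\PP_0$ and $\PP_a$ is at most $c_0/2\le1/8$. So the average of $\PP_a(A_a)$ is at least $1/8$. Summing over blocks,
\[
\E R(T)\ge\frac{J\Delta T_0}{16}\ge c\sqrt{KTJ}.
\]
Some fixed $z$ attains this bound. Since $H/b\ge n/256$, we have $J\ge\min\{n/(512\log K),T/(2K)\}$. This proves Part 1).

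\emph{Step 5: Arbitrary queries for $K=2$.} A query $W$ in block $j$ depends only on $\theta_{\le j}$. Answer every query, including the actual likelihood, with $Q=\mu^{z,j}[W]$. These answers do not depend on $z_{\ge j}$, so Step 4 applies. It remains to show that $\Pi=\mu^z[W]$ satisfies $\Pi\preceq_\beta Q$.

Split $\Theta$ into $S_1=\{\theta_{\le j}=z_{\le j}\}$, $S_2=\{\theta_{<j}\ne z_{<j}\}$ and the rest, $S_3$. The ratios $\Pi(S_i)/Q(S_i)$ on nonempty cells are proportional to $2p\ge1\ge2(1-p)$, in that order. They differ by a factor of at most $p/(1-p)=1/(2^b-1)\le1/\beta$. The conditional laws agree on $S_2$ and on $S_3$. On $S_1$ they satisfy $\preceq_b$, and hence $\preceq_\beta$, by Step 2. Apply Lemma \ref{lem:split} Part 2) first to $S_1$ within $S_1\cup S_2$, and then to $S_1\cup S_2$ within $\Theta$. Each time, the lower bound on the mixture weight follows from the ordering of the ratios, and the upper bound follows from Part 1) of that lemma. Hence $\Pi\preceq_\beta Q$, and \eqref{eq:suff} proves Part 2).
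\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fewsamples}]
Let $\Theta=\{-1,1\}^T$, and let round $t$ offer two arms with mean rewards $\pm\theta_t$. Draw the truth $z$ uniformly, and take the prior to be the point mass at $z$. Let $Q_t$ return $z$ with probability $e^{-\epsilon}$ and a uniform element otherwise. Then $\KL(\Pi_t\|Q_t)\le\epsilon$.

Couple the run with one in which every draw is uniform. The two runs differ with probability at most $1/4$. In the second run the choice in round $t$ is independent of $z_t$, so it is wrong with probability $1/2$. In the actual run it is therefore wrong with probability at least $1/4$, and each wrong choice costs $2$. Hence some $z$ has $\E R(T)\ge T/2$.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:ex}}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Here $\E[e^{-\lambda_t(\theta)}|\F_t]=1$, and $\E[\lambda_t(\theta)|\F_t]\le1/T$ on a set of prior mass at least $e^{-H}$. Lemma \ref{lem:potential}, Lemma \ref{lem:epochs} Part 1) and Lemma \ref{lem:count} use nothing else about the loss, so $\bar n\le512H_\epsilon$. Let $\mathsf h_t^2$ be the $t$-th summand in the statement, and take $B=\log(eT)$. Then $\E[e^{-M_t/2}|\F_t]=1-\mathsf h_t^2$, so
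\[
\tfrac12\E[\tilde M_t|\F_t]\ge1-\E[e^{-\tilde M_t/2}|\F_t]\ge\mathsf h_t^2-e^{-B}.
\]
Summing over $t$ gives $\E\sum_t\mathsf h_t^2\le2B\bar n+1$.
\end{proof}

\section{Pseudocode}\label{sec:code}

\begin{algorithm}[H]
\caption{Refreshed Posterior Mixing}
\begin{algorithmic}[1]
\Require horizon $T$, parameters $\sigma$ and $\gamma$, and sample size $m$ if only samples are available
\For{$t=1,\dots,T$}
\State Receive $\X_t$ and $Q_t$. With samples, replace $Q_t$ by the empirical law of $m$ draws.
\State Set $P_t=Q_1$ if $t=1$, and $P_t=(1-1/T)\bar P_{t-1}+Q_t/T$ otherwise.
\State Compute $\hat f_t=\int f_\theta\,P_t(d\theta)$ on $\X_t$. With samples, round it as in Section \ref{sec:rpms}.
\State Draw $x_t$ from the distribution of Proposition \ref{prop:igw} and observe $r_t$.
\State Set $\bar P_t(d\theta)\propto\exp\big(-(r_t-f_\theta(x_t))^2/(2\sigma^2)\big)P_t(d\theta)$.
\EndFor
\end{algorithmic}
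\end{algorithm}

\end{document}
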